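# Robust Failure of Line Searches in the Newton Method Based on the Metric Projector for the SOCCVI Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Karush-Kuhn-Tucker system of a second-order cone constrained variational inequality (SOCCVI) can be written as an equation by means of the metric projector. We prove that Newton's method for this equation, with an Armijo line search on the squared residual, is not even generically convergent. For prescribed line search parameters and every $l\ge3$, we construct a nonempty open set of strongly monotone problems and starting points, over one half-line and $90l+33$ cones of dimension $l$, for which the iterates converge to a point that is not a solution. The residual is smooth near every iterate, the Newton matrices are uniformly nonsingular, and every step also satisfies the Goldstein and strong Wolfe conditions. A nonmonotone line search with prescribed finite memory fails in the same way. For strongly monotone problems with affine constraints of full row rank, we also show that Goldstein or Wolfe steps can lead to a wrong limit only at the vertex of a cone of dimension at least three, and that a truncated line search with a restart safeguard converges globally and superlinearly.

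## Keywords

Second-Order Cone, Variational Inequality, Metric Projector, Semismooth Newton Method, Line Search, Nonconvergence

## 1. Introduction

Newton-type methods for complementarity problems and variational inequalities usually start from a reformulation as a nonsmooth equation, see [1] [2]. The simplest reformulation uses the metric projector. Its squared norm is not differentiable, which has been an obstacle to global convergence since the damped Newton methods of [3] [4]. Known remedies pass to the Fischer-Burmeister (FB) function [5] [6], smooth the projector [7], change the direction near kinks [8], or fall back on splitting steps or strong regularization [9] [10].

For the SOCCVI problem, Liu, Sun and Wang [11] proposed to keep the metric projector and apply an Armijo line search directly. They observed fewer iterations than with the FB function. Their analysis treats the merit function as continuously differentiable, which it is not. Still, its kinks typically form a null set. One may therefore expect convergence for all but exceptional problems and starting points, or at least when a Goldstein or Wolfe condition excludes short steps. In this paper, we prove that both expectations are false, even for strongly monotone affine problems.

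The SOCCVI problem asks for a point $a\in Q$ such that

$$\langle f(a),b-a\rangle\ge0\quad\forall b\in Q,\qquad Q=\{a\in\mathbb R^n\mid g(a)=0,\ h(a)\in\mathcal K\}.\tag{1}$$

Here $f$, $g$, $h$ are continuously differentiable, $g$ has $m$ components, and $\mathcal K=\mathcal K^{l_1}\times\cdots\times\mathcal K^{l_N}$, where $\mathcal K^l=\{(w_0,\bar w)\in\mathbb R\times\mathbb R^{l-1}\mid w_0\ge\|\bar w\|\}$. With $z=(a,\mu,\lambda)$, the Karush-Kuhn-Tucker (KKT) system and its merit function are

$$H(z)=\begin{pmatrix}f(a)+Jg(a)^T\mu-Jh(a)^T\lambda\\-g(a)\\h(a)-\Pi_{\mathcal K}(h(a)-\lambda)\end{pmatrix}=0,\qquad\Phi(z)=\frac12\|H(z)\|^2.\tag{2}$$

The damped Newton iteration is

$$H(z^k)+JH(z^k)t^k=0,\qquad z^{k+1}=z^k+\tau_kt^k.\tag{3}$$

Our main result is Theorem 3.1. It gives problems with $Q=\mathcal K$ in which the blocks of $h(a^k)-\lambda^k$ spiral into the vertices of the cones while $\Phi$ stays away from zero. The spiral survives all sufficiently small perturbations of $f$ and of the starting point. Section 4 delimits the phenomenon and gives a repair, for strongly monotone $f$ and affine constraints of full row rank.

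The closest earlier examples have other causes. The undamped method can cycle on linear complementarity problems with a P-matrix [12], and at a kink a Newton direction may fail to be a descent direction [8]. For smooth problems, Newton iterates with a line search can converge to a nonstationary point when the Newton matrices degenerate [13] [14]. In our examples each direction is a descent direction, no iterate is at a kink, and the matrices do not degenerate. As in [14], we prescribe the iterates first and fit the data afterwards. To make the spiral attracting, we use a deadbeat controller from linear control theory [15] and build it out of additional cone constraints.

## 2. Preliminaries

Put $|w|=2\Pi_{\mathcal K}(w)-w$. This mapping is even, positively homogeneous and nonexpansive, and it acts block by block. The spectral values of a block $(w_0,\bar w)$ are $w_0\pm\|\bar w\|$. We call $w$ *regular* if no block has a zero spectral value. Near a regular point, $|\cdot|$ is smooth. We write $R(w)$ for its Jacobian and $R'(w)[\cdot,\cdot]$ for its second derivative. The matrix $R(w)$ is symmetric, has norm at most one, and does not change if a block of $w$ is multiplied by a positive number. Moreover, $R(w)w=|w|$ and $R'(w)[w,\cdot]=0$.

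**Lemma 2.1.** *On $\pm\operatorname{int}\mathcal K^l$ we have $R=\pm I$ and $R'=0$. If $|w_0|<\|\bar w\|$, put*

$$\omega=\frac{\bar w}{\|\bar w\|},\quad\theta=\frac{w_0}{\|\bar w\|},\quad x_\perp=\bar x-\langle\omega,\bar x\rangle\omega,\quad\chi(x)=x_0-\theta\langle\omega,\bar x\rangle.$$

*Then $R(w)x=(\langle\omega,\bar x\rangle,\ x_0\omega+\theta x_\perp)$ and*

$$R'(w)[x,y]=\frac1{\|\bar w\|}\Big(\langle x_\perp,y_\perp\rangle,\ \ \chi(x)y_\perp+\chi(y)x_\perp-\theta\langle x_\perp,y_\perp\rangle\omega\Big).$$

**Proof.** Differentiate $|w|=\pm w$ and $|w|=(\|\bar w\|,\,w_0\bar w/\|\bar w\|)$, respectively. $\square$

The *model problem* is (1) with $h(a)=a$ and no equality constraints. We use Minty's coordinates [16], $w=a-\lambda$ and $\zeta=a+\lambda$. Then

$$H(z)=\Big(f(a)-\lambda,\ \tfrac12(\zeta-|w|)\Big).$$

Positive definite matrices are not assumed to be symmetric.

**Lemma 2.2.** *Let $\|C\|<1$, $A=(I+C)^{-1}(I-C)$ and $f(a)=Aa+q$. Then $A$ is positive definite, and it is symmetric if $C$ is. If $\lambda=f(a)$ and $w$ is regular, the Newton direction is determined by*

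$$\Delta w=C\Delta\zeta,\qquad\Delta\zeta=R(w)\Delta w-(\zeta-|w|).\tag{4}$$

*The matrices $JH(z)^{-1}$ are bounded uniformly over all $z$ with $w$ regular.*

**Proof.** The equation $\Delta\lambda=A\Delta a$ is equivalent to $\Delta w=C\Delta\zeta$. It implies $4\langle\Delta a,A\Delta a\rangle=\|\Delta\zeta\|^2-\|C\Delta\zeta\|^2$, which gives definiteness. The second equation of (4) is the second row of the Newton system. Finally, $\|(I-CR(w))^{-1}\|\le1/(1-\|C\|)$. $\square$

For iteration (3), put $\varphi_k(\tau)=\Phi(z^k+\tau t^k)/\Phi(z^k)$. Then $\varphi_k(0)=1$ and $\varphi_k'(0)=-2$.

**Definition 2.1.** Let $\gamma\in(0,\frac12)$ and $\gamma'\in(0,1)$. The Armijo, Goldstein and strong Wolfe inequalities are, respectively,

$$\varphi_k(\tau)\le1-2\gamma\tau,\qquad\varphi_k(\tau)\ge1-2(1-\gamma)\tau,\qquad|\varphi_k'(\tau)|\le2\gamma'.\tag{5}$$

*Backtracking with factor $\beta\in(0,1)$ and memory $m_0\ge0$* selects the first $\tau$ among $1,\beta,\beta^2,\dots$ such that

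$$\Phi(z^k+\tau t^k)\le\max_{0\le j\le\min\{k,m_0\}}\Phi(z^{k-j})-2\gamma\tau\Phi(z^k).\tag{6}$$

This is Armijo's rule for $m_0=0$, and the nonmonotone rule of [17] for $m_0>0$.

## 3. The Attracting Spiral and Nonconvergence Theorem

**Theorem 3.1.** *Let $l\ge3$, $\beta,\eta\in(0,1)$, $L>0$ and $\mathcal K=\mathcal K^1\times(\mathcal K^l)^{90l+33}$. There are a positive definite matrix $A$, a vector $q$, a number $\delta>0$ and, for every sufficiently large integer $k_0$, a nonempty open set $U$ with the following property. Let $f$ be continuously differentiable with*

$$\|f(0)-q\|+\sup_a\|Jf(a)-A\|<\delta,\tag{7}$$

*let $z^0\in U$, and let $\tau_k=\beta^{k_0+k}$. Then $f$ is strongly monotone, iteration (3) for the model problem is well defined, and*

(i) *every $w^k$ is regular, and the matrices $JH(z^k)$ and their inverses are bounded;*

(ii) *$|\varphi_k(\tau_k)-(1-\tau_k)|\le\eta\tau_k$ and $|\varphi_k'(\tau_k)|\le\eta$ for all $k$;*

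(iii) *$\varphi_k(\tau)\ge1+L\tau$ for all $k$ and all $\tau\in[\tau_k/\beta,1]$;*

(iv) *$z^k$ converges to a point that is not a KKT point.*

**Proof.** We want the cone blocks of $w^k/\tau_k$ to follow a cycle of period three. Steps 1–3 construct such a cycle with three cones and the half-line. Steps 4–6 use the other cones to make it attracting. Step 7 returns to the Newton iteration. Indices of periodic objects are read modulo 3.

**Step 1. Three points in one block.** Let $e_0,\dots,e_{l-1}$ be the standard basis of $\mathbb R^l$. A triple of numbers denotes a vector in the span of $e_0,e_1,e_2$. Put $c=e_0+e_1$ and $c'=e_0-e_1$. For a large number $M$, let

$$p_0=Mc+c',\qquad p_1=\beta(e_0+2e_2),\qquad p_2=c-7c',$$

$$d_k=\beta p_{k+1}-p_k,\qquad B_k=R(p_k),\qquad r_k=B_kd_k,\qquad B_k'=R'(p_k)[d_k,\cdot].$$

The $p_k$ are regular and linearly independent. Since $\beta^3\ne1$, the $d_k$ are linearly independent too.

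By Lemma 2.1, $B_0=I$, $B_2c=c$ and $B_2c'=-c'$, while $B_1$ exchanges $e_0$ with $e_2$ and halves the other basis vectors. Hence

$$r_0-d_0=0,\qquad r_1-d_1=\beta(5,-4,-5),\qquad r_2-d_2=-2(7+\beta)c'.\tag{8}$$

With $\kappa=\beta(7M+1)/32$, the same lemma gives

$$B_0'=0,\qquad B_1'=\begin{pmatrix}0&4&0\\4&-3&-2\\0&-2&0\end{pmatrix}\oplus(-3I_{l-3}),\qquad B_2'=\kappa\operatorname{diag}(0,0,1,\dots,1).\tag{9}$$

Thus $\det(B_0'+B_1'+B_2')=-16\kappa(\kappa-3)^{l-3}$, which is nonzero for large $M$.

Let $\pi$ be the orthogonal projector onto $\mathbb Rc$. For three vectors $x_k$, put $\operatorname{Var}(x)=\sum\|x_k\|^2-\frac13\|\sum x_k\|^2$. As $M\to\infty$,

$$d_0=-Mc+O(1),\qquad d_1=O(1),\qquad d_2=\beta Mc+O(1).$$

So $\operatorname{Var}(d)=\operatorname{Var}(\pi d)+O(1)$. By (8), $\pi r_k=\pi d_k$ for $k=0,2$, and $\pi r_1=\pi d_1+\frac\beta2c$. Therefore, for large $M$,

$$\operatorname{Var}(\pi r)-\operatorname{Var}(d)=\tfrac23\beta(1-\beta)M+O(1)>0.\tag{10}$$

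This inequality is what makes the cycle compatible with monotonicity.

**Step 2. The line search profile.** The total linearization error along the three lines $p_k+sd_k$ is

$$E(s)=\sum_{k=0}^2\Big(|p_k+sd_k|-B_k(p_k+sd_k)\Big).$$

Since $p_k+d_k=\beta p_{k+1}$, we obtain

$$E(1)=\beta(10+\beta,\,-12,\,6-\beta),\qquad E'(1)=\sum_k(B_{k+1}-B_k)d_k=M\big(1,\tfrac12,-1\big)+O(1).$$

For $s\ge1$, the three points $p_k+sd_k$ equal $-(s-1)Mc$, $0$ and $s\beta Mc$ up to $O(s)$. Since $|\pm c|=c=B_2c$ and $|\cdot|$ is nonexpansive,

$$E(s)=2(s-1)Mc+O(s)\qquad(s\ge1),$$

with a constant independent of $M$.

The vector $(-2,2,-1)$ is orthogonal to $c$ and to $(1,\frac12,-1)$, and its inner product with $E(1)$ is $-\beta(50+\beta)\ne0$. So for large $M$ there is $\xi\in\operatorname{span}\{e_0,e_1,e_2\}$, bounded as $M\to\infty$, with

$$\langle\xi,c\rangle=1,\qquad\langle\xi,E(1)\rangle=\tfrac12,\qquad\langle\xi,E'(1)\rangle=1.$$

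Put $\psi(s)=\langle\xi,E(s)\rangle-s$. We now fix $M$ so large that the conclusions of Step 1 hold and

$$\psi(1)=-\tfrac12,\qquad\psi'(1)=0,\qquad\psi(s)\ge Ls\quad\text{for }s\ge1/\beta.\tag{11}$$

**Step 3. A contraction that produces the cycle.** The *core* is the space $\mathbb R^{n_0}$, $n_0=3l+1$, with the cone $\mathcal K^1\times(\mathcal K^l)^3$. For any vector $x$, let $x^\circ$ be $x$ with its half-line coordinate replaced by zero. With $S>0$ to be chosen, define

$$\hat w=(1,0,0,0),\qquad P_k=(0,p_k,p_{k+1},p_{k+2}),\qquad D_k=(S,d_k,d_{k+1},d_{k+2}),$$

$$\Xi=(1,\xi,\xi,\xi),\qquad\varrho=-\Xi/\|\Xi\|^2,$$

$$R_k=R(\hat w+P_k),\qquad G_k=R'(\hat w+P_k)[D_k,\cdot],\qquad Z_k=R_kD_k-\varrho.\tag{12}$$

Then $P_k+D_k^\circ=\beta P_{k+1}$. In view of (4), we seek a contraction mapping each $Z_k$ to $D_k$.

Let $\Lambda$ be the orthogonal projector onto $\mathbb R\times(\mathbb Rc)^3$. Consider the quadratic form

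$$\alpha\in\mathbb R^3\ \mapsto\ \Big\|\Lambda\sum_k\alpha_kZ_k\Big\|^2-\Big\|\sum_k\alpha_kD_k\Big\|^2.$$

It is invariant under cyclic shifts. So its matrix has $(1,1,1)$ as an eigenvector and is a multiple of the identity on the plane $\sum\alpha_k=0$. Its trace on that plane is three times the left side of (10), hence positive. The half-line coordinate of $Z_k$ is $S+\|\Xi\|^{-2}$, so the value of the form at $(1,1,1)$ tends to $+\infty$ with $S$. Fix $S$ so that the form is positive definite.

The vectors $\Lambda Z_k$ are then linearly independent. Define $C_0\Lambda Z_k=D_k$, and let $C_0$ vanish on the orthogonal complement of their span. We get

$$\|C_0\|<1,\qquad C_0=C_0\Lambda,\qquad C_0Z_k=D_k.\tag{13}$$

**Step 4. Deviations from the cycle can be reconstructed.** The linearization of (4) along the cycle, with an added input $u_k$, is

$$x_{k+1}=x_k+v_k,\qquad v_k=C_0y_k+u_k,\qquad y_k=R_kv_k+G_kx_k.\tag{14}$$

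Since $I-C_0R_k$ is nonsingular, $v_k$ and $y_k$ are determined by $x_k^\circ$ and $u_k$. Let $\Gamma$ be the orthogonal projector with kernel $\operatorname{span}\{Z_0,Z_1,Z_2\}$, and put

$$Y_k=\Gamma(y_{k-1}+y_{k-2}+y_{k-3}).$$

We claim that

$$u_j=\dots=u_{j+5}=0,\quad Y_{j+3}=\dots=Y_{j+6}=0\quad\Longrightarrow\quad x_j^\circ=0.\tag{15}$$

Let $i$ range over $j,j+1,j+2$. The differences $x_i'=x_{i+3}-x_i$, $v_i'=v_{i+3}-v_i$ and $y_i'=y_{i+3}-y_i$ satisfy (14) with zero input. Also $\Gamma y_i'=Y_{i+4}-Y_{i+3}=0$. Hence, for each $i$, there is $\alpha$ with

$$y_i'=\sum_k\alpha_kZ_k,\qquad v_i'=\sum_k\alpha_kD_k.$$

By (14), $y_i'$ and $v_i'$ agree on the half-line and on the block where $P_i$ equals $p_0$. The half-line gives $\sum\alpha_k=0$. That block then gives $\sum\alpha_k(r_{k-i}-d_{k-i})=0$, and (8) yields $\alpha=0$.

Thus $x_i'=x_j'$ and $G_ix_j'=0$ for all three $i$. On each of the three cone blocks, $\sum_iG_i$ is the nonsingular matrix $B_0'+B_1'+B_2'$. Consequently $(x_j')^\circ=0$, that is, $\sum_iv_i^\circ=0$.

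Next, $Y_{j+3}=0$ gives $\sum_iy_i=\sum\alpha_kZ_k$ and $\sum_iv_i=\sum\alpha_kD_k$ for some $\alpha$. The $d_k$ are independent, so $\alpha=0$, and both sums vanish.

If a block of $P_i$ equals $p_0$ or $p_2$, then $\langle c,y_i\rangle=\langle c,v_i\rangle$ on that block, by (9) and $B_0c=B_2c=c$. Because both sums vanish, the same equality holds at the remaining time. Hence $\Lambda y_i=\Lambda v_i$. By (13), $v_i=C_0v_i$, so $v_i=0$. Finally, $0=\sum_iy_i=\sum_iG_ix_j$, which proves (15).

By (15) and linearity, $x_k^\circ$ is a linear function of the list

$$(Y_k,Y_{k-1},Y_{k-2},Y_{k-3},u_{k-1},\dots,u_{k-6})\in\mathbb R^{10n_0},\tag{16}$$

and this function depends only on $k$ modulo 3. The input $u_k=(C_0R_k-C_0G_k-I)x_k^\circ$ gives $v_k=-x_k^\circ$, and hence $x_{k+1}^\circ=0$. Let $\Theta_k$ be a matrix, of period three in $k$, that computes this input from (16).

**Step 5. Cones that store numbers.** We append $30n_0$ copies of $\mathcal K^l$, called *cells*. This gives the cone $\mathcal K$ of the theorem. For a small $\varepsilon>0$, each cell runs through the cycle

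$$\varepsilon^6e_1\ \to\ \varepsilon^4e_2\ \to\ \varepsilon^2e_0\ \to\ \varepsilon^6e_1.$$

The cells form three *banks* of $10n_0$ cells, and bank $j$ is at $\varepsilon^4e_2$ when $k\equiv j$. This extends $P_k$. On the cells, let $\hat w$, $\Xi$ and $\varrho$ be zero, let $D_k=\beta P_{k+1}-P_k$, and define $R_k,G_k,Z_k$ by (12). There $D_k$ and $Z_k$ are $O(\varepsilon^2)$. By Lemma 2.1, the block of $\varepsilon^2\beta^{-1}G_k$ at the three points of a cell is

$$e_0e_2^T+e_2e_0^T,\qquad I-e_0e_0^T-e_2e_2^T,\qquad0.\tag{17}$$

For a matrix $C_1$, consider the following system, which does not depend on $\varepsilon$:

$$x_{k+1}=x_k+v_k,\qquad v_k=C_1y_k,\qquad y_k=\begin{cases}R_kv_k+G_kx_k&\text{on the core},\\ \varepsilon^2G_kx_k&\text{on the cells}.\end{cases}\tag{18}$$

Call the $e_1$-coordinate of a cell its *register*. Let $X_k=(X_k^1,\dots,X_k^{10})\in(\mathbb R^{n_0})^{10}$ list the registers of $x_k$ in bank $k$. By (17), the registers of $y_k$ equal $\beta X_k$ in bank $k$ and vanish in the other two banks. So a constant matrix acting on $y_k$ can apply to $X_k$ any linear map that depends on $k$ modulo 3.

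We let $C_1$ be the sum of five parts.

- **(a)** It maps the core to itself by $C_0$.
- **(b)** It maps each cell to itself by $-W/\beta$, where $W$ exchanges $e_0$ with $e_2$ and fixes the other basis vectors. By (17), this erases the $e_0$- and $e_2$-coordinates of the cell at the first point of its cycle, and all other coordinates at the second point.
- **(c)** It maps the core by $\Gamma$ to the first $n_0$ registers of each bank.
- **(d)** It adds $u_k=\Theta_kX_k$ to the core.
- **(e)** It adds $(X_k^1,X_k^2,X_k^3,\Theta_kX_k,X_k^5,\dots,X_k^9)$ to the last $9n_0$ registers of bank $k+1$.

System (18) is uniquely solvable for $(v_k,y_k)$. Indeed, $y_k$ is explicit on the cells, the core obeys (14), and $v_k$ on the cells then follows.

Start from any $x_0$. For $k\ge3$, the registers of bank $k$ were last erased in step $k-3$. They now contain $Y_k$ from (c) and the vector written by (e) in step $k-1$. Hence $X_k$ is the list (16) for $k\ge8$.

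By Step 4, $x_k^\circ$, $u_k$ and $y_k$ vanish on the core for $k\ge9$. Then $X_k=0$ for $k\ge15$, and from that time on the cells are only erased. Therefore

$$x_{18}^\circ=0\quad\text{for every }x_0.$$

The half-line coordinate of $x_k$ does not influence $v_k$. So the period map $x_0^\circ\mapsto x_3^\circ$ of (18) is well defined and nilpotent.

**Step 6. An attracting cycle.** Let $\Sigma$ be the identity on the core and $\varepsilon I$ on the cells. By (13) and the definition of $\Gamma$,

$$C_1\Sigma Z_k=\Sigma^{-1}D_k+O(\varepsilon).$$

The three vectors $\Sigma Z_k$ have linearly independent limits as $\varepsilon\to0$. So there is $C_\varepsilon=C_1+O(\varepsilon)$ with $C_\varepsilon\Sigma Z_k=\Sigma^{-1}D_k$. Put $C=\Sigma C_\varepsilon\Sigma$. Then $CZ_k=D_k$ and $C\to\operatorname{diag}(C_0,0)$. In particular, $\|C\|<1$ for small $\varepsilon$.

For $P=P^\circ$ near the cycle, let $D(P)$ solve $D=C\big(R(\hat w+P)D-\varrho\big)$, and put

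$$\mathcal T(P)=\beta^{-1}\big(P+D(P)^\circ\big).$$

Then $D(P_k)=D_k$ and $\mathcal T(P_k)=P_{k+1}$. The derivative of $\beta\mathcal T$ at $P_k$ maps $x$ to $(x+v)^\circ$, where $v=Cy$ and $y=R_kv+G_kx$. In the variables $\tilde x=\Sigma^{-1}x$, $\tilde v=\Sigma^{-1}v$ and $\tilde y=\Sigma y$, these equations read

$$\tilde v=C_\varepsilon\tilde y,\qquad\tilde y=\Sigma R_k\Sigma\,\tilde v+\Sigma G_k\Sigma\,\tilde x.$$

Their coefficients converge to those of the uniquely solvable system (18). Hence the spectral radius of the derivative of $\mathcal T^3$ at $P_0$ tends to zero with $\varepsilon$. Fix $\varepsilon$ so that this radius is less than one and $\|C\|<1$.

In a suitable norm, $\mathcal T^3$ is now a contraction near $P_0$. Consequently, for every small $\eta_1>0$ there is $\eta_2>0$ such that every finite sequence $\tilde P_k$ satisfies

$$\|\tilde P_0-P_0\|\le\eta_2,\quad\|\tilde P_{k+1}-\mathcal T(\tilde P_k)\|\le\eta_2\ \ \forall k\quad\Longrightarrow\quad\|\tilde P_k-P_k\|\le\eta_1\ \ \forall k.\tag{19}$$

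**Step 7. The Newton iterates.** Let $\hat z=(\hat a,\hat\lambda)$ have the coordinates $\hat w$ and $\hat\zeta=|\hat w|+\varrho$. Take $A$ from Lemma 2.2 and put $q=\hat\lambda-A\hat a$. For the mapping $Aa+q$ we have $H(\hat z)=(0,\varrho/2)\ne0$.

We choose $\eta_1$ small, then $\eta_2$ from (19), then $\delta$ small, and then $k_0$ large. Constants in $O(\cdot)$ do not depend on these choices. For small $\delta$, (7) implies strong monotonicity. Let

$$U=\{z\mid\|z-\hat z\|<\delta,\ \|w^\circ/\tau_0-P_0\|<\eta_2\}.$$

For large $k_0$, this open set contains the point with coordinates

$$w=\hat w-\sum_{k\ge0}\tau_kD_k,\qquad\zeta=\hat\zeta-\sum_{k\ge0}\tau_kZ_k,\tag{20}$$

because its $w^\circ$ equals $\tau_0P_0$ by telescoping.

Put $\tilde P_k=(w^k)^\circ/\tau_k$. Suppose that $\|z^j-\hat z\|\le2\delta$ and $\|\tilde P_j-P_j\|\le\eta_1$ for all $j\le k$. Then $w^j$ is regular, $R(w^j)=R(\hat w+\tilde P_j)$ and $H(z^j)=(0,\varrho/2)+O(\delta)$. Lemma 2.2 and (7) give

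$$JH(z^j)^{-1}=O(1),\qquad\Delta w^j=D(\tilde P_j)+O(\delta).$$

Thus $\tilde P_{j+1}=\mathcal T(\tilde P_j)+O(\delta)$, and (19) gives $\|\tilde P_{k+1}-P_{k+1}\|\le\eta_1$. Also $\|z^{k+1}-z^0\|=O(\tau_0)\le\delta$. By induction, both bounds hold for all $k$. The steps are summable and $H(z^k)$ stays near $(0,\varrho/2)$. This proves (i) and (iv).

Below, $o(1)$ denotes a quantity that is uniformly small when $\eta_1$, $\delta$ and $\tau_0$ are small. Let $\tau=s\tau_k\le1$ with $s\ge1$. Then

$$H(z^k+\tau t^k)=(1-\tau)H(z^k)+\big(O(\delta\tau),\,-\tfrac12\mathcal E\big),$$

where $\mathcal E=|w^k+\tau\Delta w^k|-R(w^k)(w^k+\tau\Delta w^k)$.

On the half-line, $w^k$ and $\Delta w^k$ are positive, so $\mathcal E$ vanishes there. On the other blocks, homogeneity gives

$$\mathcal E=\tau_k\Big(|P_k+sD_k|-R_k(P_k+sD_k)+o(1)s\Big).$$

Moreover, $H(z^k)/\|H(z^k)\|^2=(0,-2\Xi)+o(1)$. It follows that

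$$\varphi_k(\tau)=1+2\tau_k\big(\psi(s)+o(1)s\big)+\frac{\|H(z^k+\tau t^k)-H(z^k)\|^2}{\|H(z^k)\|^2}.$$

The last term is nonnegative and is $O(\tau^2)$. Hence (11) gives (iii) and the first inequality of (ii). Finally,

$$JH(z^{k+1})t^k=-H(z^k)+\Big(O(\delta),\,-\tfrac12\big(R(w^{k+1})-R(w^k)\big)\Delta w^k\Big).$$

So $\varphi_k'(\tau_k)=2\psi'(1)+o(1)=o(1)$, which completes (ii). $\square$

**Corollary 3.1.** *Fix $l\ge3$ and the parameters $\beta,\gamma,\gamma',m_0$ of Definition 2.1. Over the cone of Theorem 3.1, there is a nonempty open set of pairs $(f,z^0)$, with $f$ strongly monotone and openness in the sense of (7), for which Newton's method with backtracking (6) converges to a point that is not a KKT point. Every step satisfies all three inequalities (5). The set contains a nonempty open set of affine problems and starting points.*

**Proof.** Take $\eta=\min\{1-2\gamma,\gamma'\}$ and $L=1+4m_0\beta^{-m_0}$. By (ii), the step $\tau_k$ satisfies (5), and hence (6). Also by (ii), for large $k_0$ the maximum in (6) is at most

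$$\frac{\Phi(z^k)}{1-2m_0\beta^{-m_0}\tau_k}\le(1+L\tau_k)\Phi(z^k).$$

By (iii), every larger trial step is rejected. $\square$

**Remark 3.1.** Algorithm 4.1 of [11] uses $\beta=\frac12$ and $m_0=0$. It replaces $t^k$ by a gradient direction unless $\|H(z^k)\|^2\ge\sigma\|t^k\|^\nu$, for given $\sigma>0$ and $\nu>1$. In our examples $\|H(z^k)\|$ is bounded below and $\|t^k\|$ is bounded above, so the test always holds for small $\sigma$. If $\nu\ne2$, it holds for any prescribed $\sigma$ after a rescaling $(f,z^0)\mapsto(sf(\cdot/s),sz^0)$. In these cases, and for $\gamma<\frac12$, that algorithm produces exactly our iterates.

**Corollary 3.2.** *For the same parameters, the failure in Corollary 3.1 occurs from at least one starting point for some strongly convex quadratic program over $\mathcal K\times\mathcal K$.*

**Proof.** Take $f(a)=Aa+q$ and start at the point (20). Then $w^k=C\zeta^k+b$ for all $k$, where $b=\hat w-C\hat\zeta$. The matrix

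$$\tilde C=\frac12\begin{pmatrix}C+C^T&C-C^T\\C^T-C&-C-C^T\end{pmatrix}$$

is symmetric. It maps $(\zeta,\zeta)$ to $(C\zeta,-C\zeta)$ and $(\zeta,-\zeta)$ to $(C^T\zeta,C^T\zeta)$, so $\|\tilde C\|=\|C\|$.

By Lemma 2.2, the relation $\tilde w=\tilde C\tilde\zeta+(b,-b)$ describes the graph of the gradient of a strongly convex quadratic function. We have $|-w|=|w|$ and $R(-w)=-R(w)$. So (4) shows that $\tilde w^k=(w^k,-w^k)$ and $\tilde\zeta^k=(\zeta^k,\zeta^k)$ are its Newton iterates, with the same functions $\varphi_k$. $\square$

## 4. A Modified Newton Method and Its Convergence

Throughout this section, $f$ is continuously differentiable and strongly monotone, $g$ and $h$ are affine, and the rows of $Jg$ and $Jh$ together are linearly independent. Then there is exactly one KKT point $z^*$. The problems of Section 3 satisfy these assumptions.

Let $\Pi$ be the projector onto $\mathbb R^{n+m}\times\mathcal K$, and let $F(z)=(f(a)+Jg^T\mu-Jh^T\lambda,\,-g(a),\,h(a))$. Then $H(z)=z-\Pi(z-F(z))$. In place of $JH(z^k)$ we allow any matrix $J_k\in\mathcal J(z^k)$, where

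$$\mathcal J(z)=\{I-V+V\,JF(z)\mid V\in\partial\Pi(z-F(z))\}$$

and $\partial$ is Clarke's generalized Jacobian. Each such $V$ is symmetric with $0\preceq V\preceq I$.

We use two known facts. First, $\Pi$ is strongly semismooth [7]. Therefore

$$H(z)-H(\hat z)-J(z-\hat z)=o(\|z-\hat z\|)\qquad(z\to\hat z,\ J\in\mathcal J(z)),\tag{21}$$

with a quadratic remainder if $Jf$ is locally Lipschitz. Second, if $\phi$ is locally Lipschitz and semialgebraic and $y(\cdot)$ is a Lipschitz curve, then for almost every $s$ we have $(\phi\circ y)'(s)=\langle v,\dot y(s)\rangle$ for all $v\in\partial\phi(y(s))$ ([18], Theorem 5.8). Applied to the components of $\Pi$, this gives, along every Lipschitz curve and for almost every $s$,

$$\tfrac{d}{ds}H(z(s))=J\dot z(s)\qquad\forall J\in\mathcal J(z(s)).\tag{22}$$

**Lemma 4.1.** *The matrices in $\mathcal J(z)$ are nonsingular, and so is every convex combination of their inverses. The level sets of $\Phi$ are compact.*

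**Proof.** Put $A=JF(z)$, $J=I-V+VA$ and $d=(I-A)t$. Then $Vd=t-Jt$ and $(I-V)d=Jt-At$. These vectors have a nonnegative inner product, so

$$\langle(I+A)t,Jt\rangle\ge\|Jt\|^2+\langle t,At\rangle,\qquad\text{where }\langle t,At\rangle=\langle t_a,Jf(a)t_a\rangle\ge0.$$

If $Jt=0$, then $t_a=0$, and the first row of the system gives $t=0$ by the rank assumption. Furthermore, $\langle(I+A)J^{-1}y,y\rangle\ge\|y\|^2$. This inequality passes to convex combinations of the inverses.

Let $H(z)=(r_1,r_2,r_3)$ range over a bounded set. Choose a bounded $a'$ with $g(a')=-r_2$ and $h(a')=r_3$. The vectors $\lambda-r_3$ and $h(a)-r_3$ are orthogonal. Multiplying the first row of (2) by $a-a'$ therefore gives

$$\langle f(a),a-a'\rangle=\langle r_1+Jh^Tr_3,\,a-a'\rangle.$$

Strong monotonicity bounds $a$, and the rank assumption then bounds the multipliers. $\square$

The next theorem concerns sequences whose steps satisfy the stated conditions. At a kink, such a step need not exist.

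**Theorem 4.1.** *Let an infinite Newton sequence have steps $\tau_k\in(0,1]$ satisfying the Armijo inequality. Suppose that, for infinitely many $k$, either $\tau_k=1$, or the Goldstein inequality holds, or the Wolfe inequality $\langle H(z^{k+1}),J_{k+1}t^k\rangle\ge-2\gamma'\Phi(z^k)$ holds. Then $z^k$ converges. Its limit is $z^*$, or it satisfies $h^i(a)=\lambda^i$ for some block with $l_i\ge3$.*

**Proof.** By Lemma 4.1, the $z^k$ and $t^k$ are bounded. If $\sum\tau_k=\infty$, then $\Phi(z^k)\to0$ and $z^k\to z^*$. Otherwise $z^k$ converges to some $\hat z$. Suppose that $\hat H=H(\hat z)\ne0$ and that no cone block of $\hat y=\hat z-F(\hat z)$ of dimension at least three is zero.

Near $\hat y$ we can write

$$\Pi(y)=\Psi(y)+\sum_j[\alpha_j(y)]_+\nabla\alpha_j(y),$$

where $\Psi$ is smooth and the $\alpha_j$ are the suitably scaled spectral values that vanish at $\hat y$. For a zero block of dimension two, use $(y_0\pm y_1)/\sqrt2$. The vectors $c_j=\nabla\alpha_j(\hat y)$ are orthonormal. The matrix $\hat V=J\Psi(\hat y)$ satisfies $0\preceq\hat V\preceq I$ and $\hat Vc_j=0$. With $y^k=z^k-F(z^k)$, the matrix $V_k$ that defines $J_k$ has the form

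$$V_k=\hat V+\sum_j\theta_{kj}c_jc_j^T+o(1),\qquad\theta_{kj}\in\partial[\cdot]_+(\alpha_j(y^k)).$$

Put $A=JF(\hat z)$, $d^k=(I-A)t^k$, $u^k=V_kd^k$ and $v^k=d^k-u^k$. The Newton equation gives

$$u^k=t^k+\hat H+o(1),\qquad v^k=-At^k-\hat H+o(1).\tag{23}$$

Let $T_k=\sum_{i\ge k}\tau_i$, and let $\mathsf E_k$ denote the average over $i\ge k$ with weights $\tau_i/T_k$. Since $A$ is positive semidefinite, (23) implies

$$\mathsf E_k\langle u,v\rangle-\langle\mathsf E_ku,\mathsf E_kv\rangle\le o(1).\tag{24}$$

The components orthogonal to all $c_j$ contribute at least $-o(1)$ to the left side, because $\hat V(I-\hat V)\succeq0$. For the components $u_j,v_j$ along $c_j$, we have $\mathsf E_k(u_jv_j)\ge-o(1)$. Convexity gives

$$[\alpha_j(y^{i+1})]_+-[\alpha_j(y^i)]_+\ge\tau_i\big(u_j^i+o(1)\big).$$

Summing over $i\ge k$ yields $\mathsf E_ku_j\le o(1)$. Concavity of $\min\{\cdot,0\}$ similarly yields $\mathsf E_kv_j\ge-o(1)$. So (24) forces $\mathsf E_ku_j\cdot\mathsf E_kv_j\to0$, and hence $\mathsf E_ku_j=\min\{\mathsf E_kd_j,0\}+o(1)$.

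Thus $\mathsf E_ku=-\Pi'(\hat y;-\mathsf E_kd)+o(1)$, and (23) gives

$$H'(\hat z;-\mathsf E_kt)\to\hat H.$$

The mapping $H'(\hat z;\cdot)$ is injective, since each difference $H'(\hat z;t)-H'(\hat z;t')$ equals $J(t-t')$ for some $J\in\mathcal J(\hat z)$. Therefore $\mathsf E_kt$ converges to some $\hat t$.

Since $z^k=\hat z-T_k\mathsf E_kt$, every $z\in[z^k,z^{k+1}]$ has the form $\hat z-T(\hat t+o(1))$ with $T\in[T_{k+1},T_k]$. By (21), $J\hat t\to-\hat H$ uniformly over these $z$ and all $J\in\mathcal J(z)$. In particular $t^k\to\hat t$, so $Jt^k\to-\hat H$ uniformly as well.

It follows that $J_{k+1}t^k\to-\hat H$ and, by (22), that $\varphi_k(\tau_k)=1-2\tau_k+o(\tau_k)$. For large $k$, all three alternatives in the hypothesis fail. This is a contradiction. $\square$

Thus the restriction $l\ge3$ in Corollary 3.1 is necessary. The following modification removes the failure by limiting the number of backtracking steps.

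**Algorithm 4.1**

**Data** Choose $z^0$, $\gamma\in(0,\frac12)$ and $B>\|H(z^0)\|$. Set $k=0$.

**Step 1** If $H(z^k)=0$, stop.

**Step 2** Choose any $J_k\in\mathcal J(z^k)$ and solve $H(z^k)+J_kt^k=0$.

**Step 3** Let $\tau_k$ be the first of $1,\frac12,\frac14,\dots$ that satisfies the Armijo inequality or is at most $1/(k+1)$.

**Step 4** Set $z^{k+1}=z^k+\tau_kt^k$. If $\|H(z^{k+1})\|>B$, restart by resetting $z^{k+1}=z^0$.

**Step 5** Increase $k$ by one and return to Step 1.

**Theorem 4.2.** *Under the assumptions of this section, Algorithm 4.1 either stops at $z^*$ or converges to $z^*$ superlinearly, with finitely many restarts. The convergence is quadratic if $Jf$ is locally Lipschitz.*

**Proof.** The directions are bounded by Lemma 4.1. We claim the following. For every $\epsilon>0$ and all sufficiently large $j$, each run $z^j,\dots,z^k$ without restarts, of total length $T=\sum_{i=j}^{k-1}\tau_i\le2$, satisfies

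$$\|H(z^k)\|\le e^{-\gamma T}\|H(z^j)\|+\epsilon.\tag{25}$$

Here the last point is taken before a possible reset.

Suppose not. Take violating runs with $j\to\infty$, and interpolate each linearly, allowing time $\tau_i$ for step $i$. Along a subsequence, the curves converge uniformly to a Lipschitz curve $z(\cdot)$ on an interval $[0,T]$. Their sets of node times converge in the Hausdorff metric to a compact set $N$ containing $0$ and $T$. Put $\phi(s)=e^{\gamma s}\|H(z(s))\|$.

Each component $(s_1,s_2)$ of $[0,T]\setminus N$ is a limit of single steps whose lengths stay away from zero. These steps satisfy the Armijo inequality, so $\phi(s_2)\le\phi(s_1)$.

Almost every $s\in N$ is a limit from the right of points of $N$. The corresponding difference quotients of $z$ are limits of averages of Newton directions at nearby points. By upper semicontinuity of $\mathcal J$,

$$\dot z(s)=-\bar G\,H(z(s))$$

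for a convex combination $\bar G$ of inverses of matrices in $\mathcal J(z(s))$. By (22), also $\dot z(s)=\bar G\frac d{ds}H(z(s))$. Since $\bar G$ is nonsingular, $\frac d{ds}H(z(s))=-H(z(s))$. Thus $\phi'\le0$ almost everywhere on $N$.

Together these give $\phi(T)\le\phi(0)$, a contradiction. This proves (25).

Split a longer run into pieces with lengths in $[1,2]$ and a remainder. Then (25) holds for runs of every length, with $\epsilon$ multiplied by $1+1/(1-e^{-\gamma})$. For small $\epsilon$, this shows that a late restart cannot be followed by another one. Since $\tau_k\ge1/(2k+2)$ and $\epsilon$ is arbitrary, $H(z^k)\to0$. Hence $z^k\to z^*$.

By (21), $\|z^k+t^k-z^*\|=o(\|z^k-z^*\|)$. So $\|z^k-z^*\|=O(\|H(z^k)\|)$ and $\|H(z^k+t^k)\|=o(\|H(z^k)\|)$. The unit step is therefore eventually accepted, and the rates follow from (21). $\square$

## 5. An Illustrative Example

**Example 5.1.** If robustness and the backtracking grid are not required, the ten-dimensional core suffices. Take $l=3$, $\beta=\frac12$ and $M=1000$, so that

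$$p_0=(1001,999,0),\qquad p_1=(0.5,0,1),\qquad p_2=(-6,8,0).$$

The left side of (10) is about $29.4$. The vectors

$$c=(1,1,0),\qquad E(1)=(5.25,-6,2.75),\qquad E'(1)=(1021.25,479,-997)$$

are linearly independent, so $\xi$ exists with $\psi(1)=-\frac12$ and $\psi'(1)=0$. Define $A$ and $q$ as in Step 7, with $C_0$ in place of $C$. In the coordinates $(w,\zeta)$, put

$$z^k=\hat z-\frac1{1-2^{1-k}}\sum_{j\ge k}2^{-j}(D_j,Z_j).$$

For large $k$, $w^k$ is regular and $R(w^k)=R_k$. By (4), $z^k+t^k=\hat z+(D_k,Z_k)$, and substitution gives $z^{k+1}=z^k+t^k/(2^k-1)$. The estimates of Step 7 hold with errors tending to zero. Thus all inequalities (5) hold for large $k$, although $z^k\to\hat z$ and $H(\hat z)\ne0$.

## 6. Conclusion

Over products of sufficiently many second-order cones of dimension at least three, the Newton method based on the metric projector can fail on an open set of strongly monotone problems and starting points. The Goldstein and Wolfe conditions and nonmonotone backtracking with fixed memory do not prevent this. For strongly monotone problems with affine constraints of full row rank, truncating the line search and adding a restart safeguard does prevent it.

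The open sets we construct are very small, so the result does not say that failure is frequent in practice. We have not minimized the number of cones, and we do not know whether one cone suffices. For strongly convex quadratic programs we have proved failure from some starting point, but not on an open set of data and starting points.
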